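# Sharp Depth Exponents for Imbalanced Transductive Node Classification with Bias-Free ReLU GCNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-wise margin bounds for graph convolutional networks (GCNs) grow with the product of the Frobenius norms of the layers. We determine how far this exponential growth can be reduced for binary classification with bias-free ReLU GCNs of any width, in the worst case over graphs and bounded features. Suppose both classes have normalized margin $U^{-(d-2)}$, where $d$ is the depth and $U>\sqrt2$ is fixed. The Frobenius product then calls for $U^{2d+o(d)}$ labels per class. We show that the correct base is $(1+\sqrt{U^2/2-1})^2$ for $U\le2$, and $U^2$ for $U\ge2$. The lower bound holds on regular graphs for every algorithm, including pseudo-labeling, however many majority labels are given. Without edges, the best uniform margin bound has the strictly smaller base $(U^2+\sqrt{U^4-4})/2$. For uniform margin bounds, we also find both bases under class-dependent margins.

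## 1 Introduction

In many graph datasets one class has only a few labeled nodes. A GCN is trained on these labels together with the whole graph, and one wants to know how many labels each class needs.

Teimuri et al. (2025) study this question with a risk bound that has one term per class. Each term is proportional to the product of the Frobenius norms of the layers and to a power of a degree ratio. The bound motivates their method of pseudo-labeling minority nodes.

The Frobenius product is known to be necessary for Rademacher complexity, because a chain of single neurons attains it. With ReLU activations, however, the output of such a chain never changes sign. A classifier must carry both classes through every layer, and the two classes share the norm of each layer. A proof that treats the classes separately does not use this constraint.

We compute how much the constraint is worth. All results concern two classes, bias-free ReLU networks and fixed bounded features. Our contributions are:

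- We prove a width-free class-wise bound for every graph, in which the Frobenius product is multiplied by an explicit factor $\Lambda^{d-2}\le1$ (Theorem 4.4).
- We show that its exponential rate is optimal for the class with the smaller margin, using copies of one regular graph that does not depend on the depth. For equal margins the lower bound applies to all algorithms (Theorem 5.1).
- We find the optimal rate of uniform margin bounds on edgeless graphs (Corollary 5.3). It is strictly smaller, so normalized aggregation can increase the number of labels needed exponentially in the depth.

## 2 Related works

**Generalization Error and Node Classification:** Transductive bounds for graph networks, such as those of Esser et al. (2021) and Teimuri et al. (2025), build on El-Yaniv and Pechyony (2009). Liao et al. (2021) and Ju et al. (2023) give width-dependent PAC-Bayes bounds. Lv (2021) proves upper and lower Rademacher bounds for one hidden layer. Cao et al. (2019) use class-dependent margins against imbalance.

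**Norm-based Bounds:** Neyshabur et al. (2015) and Golowich et al. (2018) prove width-free bounds in terms of the Frobenius product. Sellke (2023) refines the depth factor in front of it. Shamir (2026) gives a width-free bound for feedforward networks in terms of the product of operator norms. When only Frobenius norms are constrained, none of these bounds has a base below $U^2$. Our covering lemma combines the layer-by-layer covers of Bartlett et al. (2017) with the neuron-wise peeling of the first two papers.

**Rank of Deep ReLU Networks:** Timor et al. (2023) and Jacot (2023) show that small norms favor low rank at large depth. The work closest to Proposition 4.3 is that of Súkeník et al. (2023). They track the singular values of two-column feature matrices through ReLU layers, and the threshold $U=\sqrt2$ for two inputs without a graph is implicit in their analysis. They study optimal solutions rather than label complexity. To our knowledge, the two bases below $U^2$ and the transition at $U=2$ are new.

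## 3 Preliminaries

**Notations:** We write $\sigma$ for the coordinatewise ReLU and $C$ for universal constants. The two largest singular values of $W$ are $s_1(W)\ge s_2(W)$, with $s_2=0$ for a single row or column. The area $|x\wedge x'|=\|x\|\operatorname{dist}(x',\mathbb Rx)$ is symmetric and is a seminorm in each argument.

**Graph data samples:** An undirected graph has nodes $V=V_1\sqcup V_2$, with labels $y=1$ on $V_1$ and $y=-1$ on $V_2$. The features $x_v$ are fixed and may have any dimension. In class $i$, a uniformly random set $\mathbf Z_{m_i}$ of $m_i\ge1$ nodes is labeled, independently of the other class. The remaining $u_i\ge1$ nodes form $\mathbf Z_{u_i}$. We set
$$q_i=\min(m_i,u_i),\qquad \kappa_i=\frac{\deg_i^{\max}+1}{\deg^{\min}+1},$$
where $\deg_i^{\max}$ is the largest degree in class $i$ and $\deg^{\min}$ is the smallest degree in the graph.

**Graph filter and model:** Let $\mathrm G_f=\tilde D^{-1/2}(\mathbf A+I)\tilde D^{-1/2}$, where $\mathbf A$ is the adjacency matrix and $\tilde D$ is the degree matrix of $\mathbf A+I$. Starting from the features, layers $j=1,\dots,d-1$ apply $H\mapsto\sigma(\mathrm G_fH\theta_j^\top)$. A row vector $\theta_d$ then gives the output $h_\theta(v)$. As in Teimuri et al. (2025), there are no biases and the last layer does not aggregate. We write $L=d-2\ge1$.

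**True and empirical risks:** $R(\mathbf Z_{u_i},h)$ is the fraction of $\mathbf Z_{u_i}$ on which $yh\le0$. The *balanced risk* is its average over the two classes. Given margins $\gamma_1,\gamma_2>0$, the *margin error* $R_{\gamma_i}(\mathbf Z_{m_i},h)$ is the fraction of $\mathbf Z_{m_i}$ on which $yh<\gamma_i$. It vanishes exactly when the usual ramp loss does.

## 4 The Generalization Error of Two-Class ReLU GCNs

Proofs for this section are in Appendix A.

**Assumption 4.1 (Features).** $\|x_v\|\le B_f$ for all $v$.

**Assumption 4.2 (Parameters).** $\mathcal H$ consists of the networks above, of all widths, with $\|\theta_j\|_F\le U_F(j)$.

The normalized margins and their per-layer values are
$$\bar\gamma_i=\frac{\gamma_i}{\sqrt{\kappa_i}\,B_f\prod_{j=1}^dU_F(j)},\qquad g_i=\bar\gamma_i^{1/L}.$$
We call $h$ *two-sided* if each class $i$ contains a node with $yh\ge\gamma_i$. If $h$ is not two-sided, one of its margin errors equals one. We first show what two-sidedness costs.

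**Proposition 4.3.** *Under Assumptions 4.1 and 4.2, on every graph, every two-sided $h_\theta\in\mathcal H$ satisfies*
$$\prod_{j=2}^{d-1}\frac{s_1(\theta_j)+s_2(\theta_j)}{U_F(j)}\ \ge\ \frac{(g_1+g_2)^L}{807\sqrt L}.$$

If $s_1^2+s_2^2\le1$ and $s_1+s_2\ge t$, then $s_1$ is at most
$$\Lambda(t)=\begin{cases}1,&t\le1,\\ \tfrac12\big(t+\sqrt{2-t^2}\big),&1\le t\le\sqrt2.\end{cases}$$
We set $\Lambda(t)=0$ for $t>\sqrt2$. Together with a covering argument, Proposition 4.3 yields the following bound.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, choose $t$ as follows:*

*(a) on any graph, $t=(807\sqrt L)^{-1/L}(g_1+g_2)$;*

*(b) on a graph without edges, $t=(1+2\cdot4^{-1/L}g_1g_2)^{1/2}$.*

*Then with probability at least $1-\delta$, for all $h\in\mathcal H$ and all $\omega_1,\omega_2\ge0$ with $\omega_1+\omega_2=1$,*
$$\sum_{i=1}^2\omega_iR(\mathbf Z_{u_i},h)\le\sum_{i=1}^2\left[R_{\gamma_i}(\mathbf Z_{m_i},h)+\frac{C\omega_i}{\sqrt{q_i}}\left(d^6\log(2q_i)\frac{\Lambda(t)^L}{\bar\gamma_i}+\sqrt{\log(2/\delta)}\right)\right].$$

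The weights $\omega_i=u_i/(u_1+u_2)$ give the population risk, and $\omega_i=1/2$ gives the balanced risk.

**Depth discussion:** The Frobenius product corresponds to $\Lambda=1$. For fixed $g_1,g_2$, the improvement is exponential in the depth when $g_1+g_2>1$ in case (a), and always in case (b). We have not optimized the factor $d^6$ and claim no numerical gain for shallow networks.

**Degrees:** Since $\Lambda\le1$, degrees cost at most a factor $\sqrt{\kappa_i}$. The corresponding factor in Teimuri et al. (2025, Theorem 4.6) is $\kappa_i^{d-1}$.

## 5 Matching Lower Bounds

In this section $g_1,g_2>0$ are fixed and satisfy $g_1^2+g_2^2<1$. The graphs we construct are regular, and the margins are $\gamma_i=g_i^LB_f\prod_jU_F(j)$. Proofs are in Appendix B.

### 5.1 Regular graphs

The construction repeats the layer $W=\begin{pmatrix}a&-c\\-c&b\end{pmatrix}$, with $\|W\|_F=1$ and $a+b>1$. A node with one active neuron is multiplied by $a$ or by $b$. At a node with both neurons active, a perturbation is multiplied by the top eigenvalue $\Lambda(a+b)$, which is larger. An isolated node cannot keep both neurons active while decaying as slowly as $a^k$. A weak inflow from neighbors of the first kind makes this possible.

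**Theorem 5.1.** *Let $g_1\le g_2$, $g_1^2+g_2^2<1$ and $1<\lambda<\Lambda(g_1+g_2)/g_1$. There is a regular graph $G_0$ such that the following holds for all large $L$, all $m_1\le\lambda^{2L}$ and all $m_2$. Each graph below is a disjoint union of copies of $G_0$, its features satisfy Assumption 4.1, and $u_1,u_2$ can be taken arbitrarily large.*

*(a) There is a labeled graph on which, with probability at least $0.99$, some $h\in\mathcal H$ has both margin errors zero and $R(\mathbf Z_{u_1},h)\ge0.99$.*

*(b) Suppose $g_1=g_2$. There is a graph with a distribution on labelings, each realized by some $h\in\mathcal H$ with margin $\gamma_1$ at every node, for which every algorithm has expected balanced risk at least $0.49$.*

In (b) the algorithm sees the whole graph, all features and the labeled nodes. It may be randomized and need not output a GCN, so pseudo-labeling is covered.

### 5.2 Graphs without edges

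**Theorem 5.2.** *Let $g_1^2+g_2^2<1$ and $1<\lambda<\Lambda(\sqrt{1+2g_1g_2})/g_1$. For all large $L$, all $m_1\le\lambda^{2L}$ and all $m_2,u_1,u_2$, there is an edgeless instance satisfying Assumption 4.1 with the following property. For every labeled set, some $h\in\mathcal H$ has both margin errors zero and $R(\mathbf Z_{u_1},h)=1$.*

**Convergence rate discussion:** The complexity term of Teimuri et al. (2025, Theorem 4.6) decays as $(m_i+u_i)^{-1/2}$. This cannot hold for arbitrary bounded features. In Theorem 5.2, take equal margins, $m_1=m_2$ large and $u_1=u_2\to\infty$. The population risk is at least $1/2$, while that bound tends to $O(m_1^{-1/2})$. The transductive Rademacher variables in their proof have variance $2p$, and one step uses $2p$ where $\sqrt{2p}$ is needed.

### 5.3 Label complexity

Let $m_L^*$ be the least $m$ with the following property. On every instance with per-layer margins $g_1,g_2$ and with $q_1,q_2\ge m$, with probability at least $0.9$, every $h\in\mathcal H$ with both margin errors zero has balanced risk at most $0.1$. Define $m_L^\circ$ in the same way for edgeless instances.

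**Corollary 5.3.** *If $g_1^2+g_2^2<1$, then*
$$\lim_{L\to\infty}(m_L^*)^{1/L}=\left(\frac{\Lambda(g_1+g_2)}{\min(g_1,g_2)}\right)^2\ >\ \left(\frac{\Lambda(\sqrt{1+2g_1g_2})}{\min(g_1,g_2)}\right)^2=\lim_{L\to\infty}(m_L^\circ)^{1/L}.$$

For $g_1=g_2=1/U$ the bases are as follows.

| Range | Frobenius product | All graphs | No edges |
|---|---|---|---|
| $\sqrt2<U\le2$ | $U^2$ | $(1+\sqrt{U^2/2-1})^2$ | $(U^2+\sqrt{U^4-4})/2$ |
| $U\ge2$ | $U^2$ | $U^2$ | $(U^2+\sqrt{U^4-4})/2$ |
| Example: $U^2=2.5$ | $2.5$ | $2.25$ | $2$ |
| Limit $U\downarrow\sqrt2$ | $2$ | $1$ | $1$ |

By Theorem 5.1(b), no algorithm improves the "All graphs" column. For $U<\sqrt2$ and large depth, Proposition 4.3 shows that no two-sided network exists.

## 6 Conclusion and Future Works

We determined the exponential rate at which class-wise margin bounds for bias-free ReLU GCNs must grow with depth. It is governed by the sum of the two per-layer margins on general graphs, and by their product without edges.

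For unequal margins on general graphs, our lower bound covers only uniform bounds and only the class with the smaller margin. The rate for the other class remains to be found. So do the subexponential factors, and the extensions to hidden biases and to more than two classes.

## A Proof and details of Section 4

### A.1 Normalization

We use the standard fact that degree rescaling commutes with ReLU, familiar from work on oversmoothing (Oono and Suzuki, 2020). Let $P=\tilde D^{-1}(\mathbf A+I)$, a stochastic matrix, and let $\zeta_v^2=(\deg v+1)/(\deg^{\min}+1)$. Since $\mathrm G_f=\tilde D^{1/2}P\tilde D^{-1/2}$,
$$h_\theta(v)=\zeta_vB_f\prod_jU_F(j)\cdot f(v),$$
where
$$H_0=\sigma(PW_0X),\qquad H_k=\sigma(PW_kH_{k-1})\quad(1\le k\le L),\qquad f=\langle w,H_L\rangle .$$
Here $X(v)=x_v/(B_f\zeta_v)$ has norm at most one. The weights $W_k=\theta_{k+1}/U_F(k+1)$ and $w=\theta_d^\top/U_F(d)$ have Frobenius norm at most one. We regard $H_k$ as a vector-valued function on $V$, with $P$ acting on nodes and $W_k$ on coordinates.

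The functions $f$ and $h_\theta$ have the same sign. On $V_i$, $yh_\theta\ge\gamma_i$ implies $yf\ge\bar\gamma_i$.

### A.2 The cost of two classes

**Lemma A.1.** *Let $e,x$ be entrywise nonnegative, with $\|e\|=1$. Write $x=\tau e+r$ with $r\perp e$, so that $\tau\ge0$. For any matrix $W$:*

1. *$\|\sigma(Wx)-\tau\sigma(We)\|\le\|Wr\|$.*
2. *If $\alpha=\|\sigma(We)\|$, then $|\sigma(We)\wedge\sigma(Wx)|\le\alpha\,(s_1(W)+s_2(W)-\alpha)\,\|r\|$.*
3. *If $\|w\|\le1$ and $\langle w,e\rangle,\langle w,x\rangle$ have opposite signs, then $|\langle w,x\rangle|\le\|r\|$.*

*Proof.* Part 1 holds because $\sigma$ is 1-Lipschitz and positively homogeneous. Part 3 follows from $\langle w,x\rangle=\tau\langle w,e\rangle+\langle w,r\rangle$.

For part 2 we may assume $\alpha>0$. Let $e'=\sigma(We)/\alpha$. Then $We=\alpha e'-\sigma(-We)$, and these two terms have disjoint supports. Write $Wr=\xi e'+z$ with $z\perp e'$. By disjointness,
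$$\sigma(Wx-z)=\sigma\big((\tau\alpha+\xi)e'-\tau\sigma(-We)\big)=(\tau\alpha+\xi)_+\,e'.$$
So $\sigma(Wx)$ is within $\|z\|$ of $\mathbb Re'$, and the area is at most $\alpha\|z\|$. If $z=0$ we are done, since $\alpha\le s_1$.

Otherwise $(e,r/\|r\|)$ and $(e',z/\|z\|)$ are orthonormal pairs. Ky Fan's inequality bounds the trace of the corresponding $2\times2$ compression of $W$ by $s_1+s_2$. That trace equals $\alpha+\|z\|/\|r\|$. ∎

**Proof of Proposition 4.3.** We show that $(g_1+g_2)^L\le807\sqrt L\prod_{k=1}^L(s_1+s_2)(W_k)$, without using the norm constraints on $W_1,\dots,W_L$. Scaling one $W_k$ and both $\bar\gamma_i$ by a common factor scales both sides equally. We may therefore assume $(s_1+s_2)(W_k)=1$ for $1\le k\le L$.

Let $K_k$ be the convex hull of $H_k(V)$, and set
$$M_k=\max_{x\in K_k}\|x\|,\qquad \Delta_k=\max_{x,x'\in K_k}|x\wedge x'|.$$
By convexity in each argument, both maxima are attained on $H_k(V)$. Each $H_k(v)$ equals $\sigma(W_kx)$ for some $x\in K_{k-1}$. We have $M_0,\Delta_0\le1$, and Lemma A.1 gives
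$$M_k\le M_{k-1},\qquad\Delta_k\le\Delta_{k-1}/4,\qquad\bar\gamma_i\le M_L,\qquad\bar\gamma_1\bar\gamma_2\le\Delta_L.$$

*Thin steps.* Call step $k$ thin if $\Delta_{k-1}\le M_{k-1}^2/L$. For such a step, let $e$ be the direction of a longest vector of $K_{k-1}$, and let $\alpha=\|\sigma(W_ke)\|\in[0,1]$. Every point of $K_{k-1}$ is within $\rho=\Delta_{k-1}/M_{k-1}$ of $\mathbb Re$. Lemma A.1(1) gives
$$M_k\le\alpha M_{k-1}+\rho\le(\alpha+1/L)M_{k-1}.$$

Now take $x,x'\in K_{k-1}$ with $\|x\|\ge\|x'\|>0$. Splitting $x$ along $e$ shows that $|x\wedge x'|\le2\rho\|x\|$. The angle between $x$ and $e$ is at most $\pi/2$, so $\hat x=x/\|x\|$ satisfies $\|\hat x-e\|\le\sqrt2\rho/\|x\|$. The quantity $\|\sigma(W_k\hat x)\|(1-\|\sigma(W_k\hat x)\|)$ is 1-Lipschitz in $\hat x$. Applying Lemma A.1(2) at $\hat x$, and using $\rho^2\le\Delta_{k-1}/L$, we get
$$\Delta_k\le\alpha(1-\alpha)\Delta_{k-1}+2\sqrt2\rho^2\le\big(\alpha(1-\alpha)+3/L\big)\Delta_{k-1}.$$
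Thus $\alpha_k=\alpha+3/L$ and $\beta_k=1-\alpha+3/L$ satisfy $M_k\le\alpha_kM_{k-1}$ and $\Delta_k\le\alpha_k\beta_k\Delta_{k-1}$.

*Combining the steps.* Let $j$ be the last step that is not thin, with $j=0$ if there is none. Then $\Delta_j\le4^{-j}$ and $M_j\le2\sqrt L\,2^{-j}$. For $j\ge1$ the second bound follows from $M_j\le M_{j-1}\le\sqrt{L\Delta_{j-1}}$. Set $\alpha_k=\beta_k=1/2$ for all $k\le j$, and keep the values above for $k>j$. Then
$$M_L\le2\sqrt L\prod_k\alpha_k,\qquad\Delta_L\le\prod_k\alpha_k\beta_k,\qquad\alpha_k+\beta_k\le1+6/L.$$

Let $\alpha^*,\beta^*$ be the arithmetic means of the two sequences, each multiplied by $(2\sqrt L)^{1/L}$. By the AM–GM inequality, $g_1,g_2\le\alpha^*$ and $g_1g_2\le\alpha^*\beta^*$. Expanding $(\alpha^*-g_1)(\alpha^*-g_2)\ge0$ gives
$$g_1+g_2\le\alpha^*+\beta^*\le(2\sqrt L)^{1/L}(1+6/L).$$
Raise this to the power $L$ and use $2\exp(6)<807$. ∎

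**Lemma A.2.** *Let $\alpha_k,\beta_k\ge0$ satisfy $\alpha_k^2+\beta_k^2=1$ for $1\le k\le L$, and let $\mu_k=\max(\alpha_k,\beta_k)$. For $t,p>0$:*

1. *If $\prod(\alpha_k+\beta_k)\ge t^L$, then $\prod\mu_k\le\Lambda(t)^L$.*
2. *If $\prod\alpha_k\beta_k\ge p^L$, then $\prod\mu_k\le\Lambda(\sqrt{1+2p})^L$.*

*Proof.* Write $\mu_k=\cos\phi_k$ with $\phi_k\in[0,\pi/4]$, and let $\phi$ be the mean angle. The functions $\cos$, $\cos+\sin$ and $\cos\cdot\sin$ are log-concave on this interval. Hence $\prod\mu_k\le\cos^L\phi$, and $\cos\phi+\sin\phi$ is at least $t$ in case 1 and at least $\sqrt{1+2p}$ in case 2. Finally, $\cos\phi=\Lambda(\cos\phi+\sin\phi)$ and $\Lambda$ is nonincreasing. ∎

### A.3 A width-free cover

Call a network *split* if $\|W_0\|_F,\|w\|\le1$ and, for $1\le k\le L$,
$$W_k=b_ke_{k-1}^\top+T_k,\qquad\|b_k\|,\ \|e_{k-1}\|,\ \|T_k\|_F\le1.$$
Fix a probability measure $\pi$ on $V$, and let $\|\cdot\|_{(k)}$ be the norm of $L_2(\pi P^{L-k})$. By Jensen's inequality, $\|PH\|_{(k)}\le\|H\|_{(k-1)}$.

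An *$\eta$-run* is specified by scalar functions $\xi_0,\dots,\xi_L$ with $\|\xi_k\|_{(k)}\le\eta$. It starts at $\tilde H_0=H_0$, sets $p_k=\langle e_k,\tilde H_k\rangle+\xi_k$ for $k<L$, and continues by
$$\tilde H_k=\sigma\big(P(b_kp_{k-1}+T_k\tilde H_{k-1})\big)=\sigma\big(P(W_k\tilde H_{k-1}+b_k\xi_{k-1})\big).\tag{1}$$
Its output is $p_L=\langle w,\tilde H_L\rangle+\xi_L$.

**Lemma A.3.** *For $\rho\ge1$ and $\eta>0$, there is a set $\mathcal C$ of functions with $\log|\mathcal C|\le Cd^5\rho^2/\eta^2$ and the following property. If all $\eta$-runs of a split network satisfy $\max_k\|p_k\|_{(k)}\le\rho$, then one of them has $p_L\in\mathcal C$.*

*Proof.* For a bounded set $S$ in a Euclidean space, let $G(S)=\mathbb E\sup_{s\in S}\langle Z,s\rangle$ with $Z$ standard Gaussian. Convex hulls preserve $G$. We also use three standard facts (Vershynin, 2018; Boucheron et al., 2013).

- By Sudakov–Fernique, 1-Lipschitz maps do not increase $G$.
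- By the Gaussian Poincaré inequality, the supremum has variance at most $r^2$, where $r=\sup_S\|s\|$ is the radius. Hence $G(S\cup-S)\le G(S)+2r$.
- By Sudakov's minoration, $S$ has an $\eta$-net of log-cardinality at most $CG(S)^2/\eta^2$.

Fix functions $p_0,\dots,p_{k-1}$ with $\|p_j\|_{(j)}\le\rho$. For $j\le k$, let $\mathcal F_j$ be the set of all functions $\langle e,\tilde H_j\rangle$ with $\|e\|\le1$. Here $\tilde H_j$ is generated by the first expression in (1), using these fixed functions and arbitrary admissible $W_0,b_\bullet,T_\bullet$. Let $r_j$ and $G_j$ be the radius and Gaussian width of $\mathcal F_j$ in $\|\cdot\|_{(j)}$.

The class $\{\langle e,PX\rangle:\|e\|\le1\}$ has radius and width at most one. By Cauchy–Schwarz, $\mathcal F_0$ lies in the absolutely convex hull of its image under $\sigma$. So $r_0\le1$ and $G_0\le3$.

For $j\ge1$, let $\mathcal E=\operatorname{conv}(\mathcal F_{j-1}\cup\{\pm d\,p_{j-1}\})$. Before aggregation, the input of neuron $l$ lies in $c_l\mathcal E$, where $c_l=|b_j[l]|/d+\|T_j[l,:]\|$. Since $\sum_l|e[l]|\,c_l\le1+1/d$, homogeneity gives
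$$\mathcal F_j\subseteq(1+1/d)\operatorname{conv}\big(\pm\sigma(P\mathcal E)\big).$$
Therefore $r_j\le(1+1/d)\max(r_{j-1},d\rho)$, so all these radii are at most $3d\rho$. Also $G(\mathcal E)\le G_{j-1}+d\rho$, which gives $G_j\le(1+1/d)(G_{j-1}+7d\rho)$. It follows that $G_k\le Cd^2\rho$.

So $\mathcal F_k$ has an $\eta$-net of log-cardinality at most $Cd^4\rho^2/\eta^2$ that depends only on $p_0,\dots,p_{k-1}$. Given a network as in the statement, choose $p_0,\dots,p_L$ successively from these nets, each within $\eta$ of the corresponding inner product. Every partial run extends to an $\eta$-run, so each chosen $p_k$ has norm at most $\rho$ and the process can continue. Let $\mathcal C$ consist of all possible final choices. ∎

**Lemma A.4.** *Let $\mathcal L$ be a class of functions $V_i\to[0,1]$. Suppose that for every probability measure $\pi$ on $V_i$ and every $\epsilon\in(0,1]$, it has an $\epsilon$-cover in $L_2(\pi)$ of log-cardinality at most $K^2/\epsilon^2$. Then with probability at least $1-\delta/2$, the averages of every $\ell\in\mathcal L$ over $\mathbf Z_{m_i}$ and $\mathbf Z_{u_i}$ differ by at most*
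$$C\big(K\log(2q_i)+\sqrt{\log(2/\delta)}\big)/\sqrt{q_i}.$$

*Proof.* Let $D$ be the supremum over $\mathcal L$ of the absolute difference between the average on the smaller of the two sets and the average on $V_i$. The difference in the statement is at most $2D$. Define $D'$ in the same way for $q_i$ independent uniform draws.

Symmetrization and Dudley's integral give
$$\mathbb ED'\le Cq_i^{-1/2}\Big(1+\int_{q_i^{-1/2}}^1K\epsilon^{-1}\,d\epsilon\Big).$$
A convex function of the empirical measure has no larger mean without replacement than with replacement (Hoeffding, 1963; Gross and Nesme, 2010). With the bounded differences inequality, this gives $\mathbb E\exp(sD)\le\exp(s\mathbb ED'+s^2/(8q_i))$ for $s>0$. Chernoff's bound finishes the proof. ∎

### A.4 Proof of Theorem 4.4

If $h$ is not two-sided, the right side is at least one and there is nothing to prove. The set of two-sided networks does not depend on the labeled set, and we may assume it is nonempty.

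Let $\psi(z)=\min(1,(2-2z)_+)$. On $V_i$,
$$\mathbf 1[yh\le0]\le\psi(yf/\bar\gamma_i)\le\mathbf 1[yh<\gamma_i].$$
Put $\Gamma=\Lambda(t)^L$. It suffices to verify the hypothesis of Lemma A.4, with $K=Cd^6\Gamma/\bar\gamma_i$, for the losses $\psi(yf/\bar\gamma_i)$ of two-sided networks.

**Part (a).** Let $\alpha_k=s_1(W_k)$, $\beta_k=\sqrt{1-\alpha_k^2}\ge s_2(W_k)$ and $\mu_k=\max(\alpha_k,\beta_k)$. Proposition 4.3 and Lemma A.2 give $\prod\mu_k\le\Gamma$.

Replace $W_k$ by $W_k/\mu_k$ for $1\le k\le L$, and $w$ by $w\prod\mu_k/\Gamma$. The new network computes $f/\Gamma$. Its layers have operator norm at most one, and it is split along their top singular directions.

By (1), each of its $\eta$-runs satisfies $\|\tilde H_k-H_k\|_{(k)}\le k\eta$. For $\eta\le1/d$ we may therefore take $\rho=2$ in Lemma A.3, and $\|p_L-f/\Gamma\|_{(L)}\le d\eta$. So the functions $f/\Gamma$ have $\epsilon$-covers of log-cardinality at most $Cd^7/\epsilon^2$. For $\epsilon>1$ the zero function suffices. Since $\psi$ is 2-Lipschitz, the hypothesis follows.

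**Part (b).** Now $P=I$. We treat class 1; negating $w$ handles class 2.

*Step 1: gains along a trajectory.* Let $F_k$ map a layer-$k$ activation to the output. Let $x\ge0$ have $F_k(x)\ne0$, and let $e_k,\dots,e_L$ be the directions of its trajectory. For $j>k$, define its *gains* by
$$\alpha_j=\|W_je_{j-1}\|,\qquad\beta_j=\sqrt{1-\alpha_j^2},\qquad\mu_j=\max(\alpha_j,\beta_j).$$
Then $\|W_j(I-e_{j-1}e_{j-1}^\top)\|_F\le\beta_j$. For a vector $z\ge0$ and a scalar $c\ge0$, Lemma A.1(1) gives
$$\operatorname{dist}(\sigma(W_jz),\mathbb Re_j)\le\beta_j\operatorname{dist}(z,\mathbb Re_{j-1}),\tag2$$
$$\|\sigma(W_jz)-\sigma(cW_je_{j-1})\|\le\alpha_j\|z-ce_{j-1}\|+\beta_j\operatorname{dist}(z,\mathbb Re_{j-1}).\tag3$$
Iterating these two inequalities yields
$$|F_k(z)-F_k(x)|\le d\,\|z-x\|\prod_{j>k}\mu_j.\tag4$$
If $F_k(z)$ and $F_k(x)$ have opposite signs, then (2) and Lemma A.1(3) also give
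$$|F_k(x)|\le\|x\|\prod_{j>k}\alpha_j,\qquad|F_k(z)|\le\operatorname{dist}(z,\mathbb Rx)\prod_{j>k}\beta_j.\tag5$$

*Step 2: splitting along the other class.* Choose $v_0$ with $f(v_0)\le-\bar\gamma_2$. From now on, $e_j,\alpha_j,\beta_j,\mu_j$ refer to $x=H_0(v_0)$, and $N_k=\prod_{j\le k}\mu_j$. By two-sidedness and (5), $\prod\alpha_j\ge\bar\gamma_2$ and $\prod\beta_j\ge\bar\gamma_1$. With Lemma A.2, this gives $\bar\gamma_1\le N_L\le\Gamma$.

The network with layers $W_k/\mu_k$ and readout $wN_L/\Gamma$ is split along the directions $e_k$. Consider one of its $\eta$-runs at a node $v$, and let $\Xi=\sum_k|\xi_k(v)|$. Inequality (2), and inequality (3) with $c=0$, give
$$\operatorname{dist}(\tilde H_k(v),\mathbb Re_k)\le\prod_{j\le k}\frac{\beta_j}{\mu_j}+\sum_{j<k}|\xi_j(v)|,\qquad|p_k(v)|\le d(1+\Xi).\tag6$$
Since $\|\Xi\|_{L_2(\pi)}\le d\eta$, Lemma A.3 applies with $\rho=2d$ whenever $\eta\le1/d$.

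*Step 3: stability of the loss.* We claim that
$$\big|\psi(f(v)/\bar\gamma_1)-\psi(\Gamma p_L(v)/\bar\gamma_1)\big|\le2d\,\Gamma\,\Xi/\bar\gamma_1.\tag7$$
This is trivial if $\Xi>\bar\gamma_1/\Gamma$. Otherwise $\Xi\le\prod_{j\le k}(\beta_j/\mu_j)$ for every $k$.

Put $z_k=N_k\tilde H_k(v)$ and $z_k'=\sigma(W_kz_{k-1})$. Then $\|z_k-z_k'\|\le N_k|\xi_{k-1}(v)|$. By (6) and (2), both vectors are within $2\prod_{j\le k}\beta_j$ of $\mathbb Re_k$.

Suppose $\psi(F_k(\cdot)/\bar\gamma_1)$ differs at $z_k$ and $z_k'$. Then one of them, say $x$, has $F_k(x)>\bar\gamma_1/2$. Let $\alpha_j',\beta_j',\mu_j'$ be its gains. Multiplying the two inequalities (5) for $x$ and $z=H_k(v_0)$ gives
$$\frac{\bar\gamma_1\bar\gamma_2}2\le|x\wedge H_k(v_0)|\prod_{j>k}\alpha_j'\beta_j'\le2\prod_{j\le k}\alpha_j\beta_j\prod_{j>k}\alpha_j'\beta_j'.$$
Lemma A.2, applied to the concatenated gains, gives $N_k\prod_{j>k}\mu_j'\le\Gamma$. By (4), $|F_k(z_k)-F_k(z_k')|\le d\,\Gamma|\xi_{k-1}(v)|$.

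Finally, $F_0(z_0)=f(v)$, $F_k(z_k')=F_{k-1}(z_{k-1})$ and $\Gamma p_L(v)=F_L(z_L)+\Gamma\xi_L(v)$. Summing the changes in the loss proves (7).

Take $\eta=\epsilon\bar\gamma_1/(2d^2\Gamma)\le1/d$. Lemma A.3 and (7) give an $\epsilon$-cover of the losses of log-cardinality at most $Cd^{11}\Gamma^2/(\bar\gamma_1\epsilon)^2$. ∎

## B Proof and details of Section 5

By homogeneity we take $B_f=U_F(j)=1$. On regular graphs $\mathrm G_f=P$, so $h=f$ and $\gamma_i=g_i^L$.

### B.1 Proof of Theorem 5.1

*Step 1: the layer.* Choose $(a,b)$ slightly larger than $(g_1,\max(g_2,1-g_1))$ in both coordinates, so that
$$a<b,\qquad a^2+b^2<1<a+b,\qquad\Lambda(a+b)/a>\lambda.$$
Let $c=\sqrt{(1-a^2-b^2)/2}$ and $W=\begin{pmatrix}a&-c\\-c&b\end{pmatrix}$. Then $\|W\|_F=1$ and $0<c^2<ab$. The eigenvalues of $W$ satisfy $s_1=\Lambda(a+b)>b>a>s_2$. Its top eigenvector has entries of opposite signs.

Choose a rational $p>0$ slightly below $1-a/b$, so that $\chi=cp/(b(1-p)-a)$ satisfies $c(1-p)\chi>ap$. This is possible because $\chi\to\infty$ as $p\uparrow1-a/b$.

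The vector $(aI-W)^{-1}W(1,z)^\top$ has second entry $a/c-z$. At $z=a/c$ its first entry is $ab/c^2-1>0$. We can therefore choose a rational $r>0$, with $r\chi$ slightly below $a/c$, such that
$$(aI-W)^{-1}W(1,r\chi)^\top\ \text{has positive entries.}\tag8$$

*Step 2: the graph.* For a small rational $\epsilon>0$, consider three blocks $\mathsf A,\mathsf B,\mathsf M$ with sizes in the ratio $\epsilon:\epsilon^2:1$. Define a stochastic matrix $Q$ on the blocks by its off-diagonal entries:
$$Q_{\mathsf{BA}}=p,\quad Q_{\mathsf{AB}}=\epsilon p,\quad Q_{\mathsf{MA}}=\epsilon^3,\quad Q_{\mathsf{AM}}=\epsilon^2,\quad Q_{\mathsf{MB}}=\epsilon^3r,\quad Q_{\mathsf{BM}}=\epsilon r.$$
It is reversible with respect to the block sizes, and it is invertible for small $\epsilon$.

Choose an integer $D$ with all $DQ_{ij}$ integral, and take large even block sizes. Put a $(DQ_{ii}-1)$-regular graph on block $i$. Join blocks $i$ and $j$ by a biregular bipartite graph with degrees $DQ_{ij}$ and $DQ_{ji}$; reversibility makes the edge counts agree. The result is a $(D-1)$-regular graph $G_0$, on which $P$ acts on block-constant functions as $Q$.

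*Step 3: a self-similar state.* Let $E$ be the four-dimensional space of block-constant states with $H_{\mathsf A}=(z_1,0)$, $H_{\mathsf B}=(0,z_2)$ and $H_{\mathsf M}\in\mathbb R^2$. Let $J_\epsilon:E\to E$ apply $QW$ and then set the second coordinate on $\mathsf A$ and the first on $\mathsf B$ to zero. At $\epsilon=0$,
$$J_0(z_1,z_2,H_{\mathsf M})=\big(az_1,\ b(1-p)z_2-cpz_1,\ WH_{\mathsf M}\big).$$
Its eigenvalues $s_1>b(1-p)>a>s_2$ are simple. For small $\epsilon$, the eigenvalues of $J_\epsilon$ are therefore real, and they and their eigenvectors vary continuously.

Let $H$ be the eigenvector with eigenvalue $\tilde a\to a$, normalized by $z_1=1$. It tends to $(1,\chi,0)$. Its $\mathsf M$-component satisfies
$$(\tilde aI-Q_{\mathsf{MM}}W)H_{\mathsf M}=\epsilon^3W(1,rz_2)^\top,$$
so $H_{\mathsf M}$ has positive entries for small $\epsilon$, by (8). The two discarded coordinates of $QWH$ tend to $-c<0$ and $ap-c(1-p)\chi<0$. The four retained coordinates are those of $\tilde aH$, which are positive. Hence
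$$\sigma(QWH')=J_\epsilon H'\qquad\text{for all }H'\in E\text{ near }H.\tag9$$

Let $\Phi$ be an eigenvector with eigenvalue $\tilde s\to s_1$. For small $\epsilon$, the entries of $\Phi_{\mathsf M}$ have opposite signs. Fix $\epsilon$ so small that all of this holds, that $\tilde a>g_1$ and $\tilde s/\tilde a>\lambda$, and that $\mathsf M$ contains at least 99% of $G_0$. Scale $\Phi$ so that, along the segment from $H$ to $H+\Phi$, equation (9) holds and all four coordinates are positive. None of these choices depends on $L$.

Let $\tau=(\tilde a/\tilde s)^{L-1}$. By (9) and homogeneity, $L-1$ layers with weight $W$ map
$$H\mapsto\tilde a^{L-1}H,\qquad H+\tau\Phi\mapsto\tilde a^{L-1}(H+\Phi).$$

*Step 4: readout.* The vector $z^*=H_{\mathsf M}+\Phi_{\mathsf M}$ lies on neither axis and is not parallel to $H_{\mathsf M}$. Take $\ell\perp z^*$ with large norm. On the nonnegative quadrant, the function
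$$z\mapsto z_1+z_2-|\langle\ell,z\rangle|$$
is positive at $z^*$, and negative at $H_{\mathsf M}$ and on both positive half-axes. A fixed positive multiple of it is computed by a three-neuron layer and a readout of norm at most one.

That layer also aggregates, so it sees $QH'$ in place of $H'$. We account for this by choosing $\ell$ for the aggregated states instead. Put
$$z^{**}=(Q(H+\Phi))_{\mathsf M}.$$
The other five aggregated vectors are $(QH)_{\mathsf M}$ and the $\mathsf A$- and $\mathsf B$-components of $QH$ and $Q(H+\Phi)$. None is parallel to $z^{**}$, as we see by applying $W$:

- $Wz^{**}=\tilde aH_{\mathsf M}+\tilde s\Phi_{\mathsf M}$, which has positive entries after shrinking $\Phi$ if necessary.
- $W(QH)_{\mathsf M}=\tilde aH_{\mathsf M}$, which is not parallel to $Wz^{**}$.
- The other four images have entries of opposite signs, again for small $\Phi$.

The vector $(0,1)$ is not parallel to $z^{**}$ either, because $W(0,1)^\top=(-c,b)^\top$. So we take $\ell\perp z^{**}$ with large norm. The resulting $W_L$ and $w$ give a positive output at $z^{**}$, and a negative output at the other five vectors and at $(0,1)$.

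*Step 5: features.* Take $n_0$ *types*, with the same arbitrary number of copies of $G_0$ for each type. Features lie in $(\mathbb R^2)^{n_0+1}$. A node of type $j$ in block $i$ has $c_0(Q^{-1}H)_i$ in slot $0$, $c_0(Q^{-1}\Phi)_i$ in slot $j$, and zeros elsewhere. The constant $c_0>0$ makes all feature norms at most one.

Let $n=\lfloor\tau^{-2}\rfloor$. For large $L$ we have $n\ge100\lambda^{2L}\ge100m_1$. For a set $T$ of at most $n$ types, define
$$W_0x=\tfrac12\Big(x^{(0)}+\tau\sum_{j\in T}x^{(j)}\Big),\qquad W_1=\dots=W_{L-1}=W.$$
Then $\|W_0\|_F\le1$, and a copy of type $j$ has $H_0=\frac{c_0}2(H+\tau\mathbf 1[j\in T]\Phi)$.

Call the resulting network $f_T$. By Steps 3 and 4, there is $c_1>0$, independent of $L$, such that $f_T\ge c_1\tilde a^L$ on the $\mathsf M$-blocks of types in $T$, and $f_T\le-c_1\tilde a^L$ on all other nodes. For large $L$, $c_1\tilde a^L\ge g_1^L$.

**Part (a).** Take $n_0\ge100m_1$, and let class 1 consist of all these $\mathsf M$-blocks. Add *plain* copies of $G_0$, in which every node has feature $(0,1)$ in slot $0$ and zeros elsewhere. All nodes outside class 1, including those of plain copies, form class 2.

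On a plain copy, each layer $W$ multiplies the state by $b>g_2$. So every $f_T$ is at most $-g_2^L$ there for large $L$. With enough plain copies, all $m_2$ labeled nodes of class 2 lie in them with probability at least $0.99$.

Let $T$ be the set of types containing a labeled node of class 1. On that event, $f_T$ has both margin errors zero. It misclassifies the $\mathsf M$-blocks of at least $n_0-m_1$ types, so $R(\mathbf Z_{u_1},f_T)\ge0.99$.

**Part (b).** Use no plain copies, and take $n_0\ge100(n+m_2)$. Draw $T$ uniformly among sets of $n$ types, and label the nodes by the sign of $f_T$. Every node then has margin at least $g_1^L=g_2^L$.

Call a type *unseen* if none of its $\mathsf M$-nodes is labeled. The graph, the features and the class sizes do not depend on $T$. Hence, given the observations, the unseen part of $T$ is a uniform subset of the unseen types, of known size at least $n-m_1$. At least $n_0-n-m_2$ unseen types lie outside $T$.

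Condition also on the randomness of the algorithm, and suppose it assigns class 1 to a fraction $\vartheta$ of the $\mathsf M$-nodes of unseen types. Its conditional expected risks satisfy
$$\mathbb ER(\mathbf Z_{u_1})\ge(1-\vartheta)\frac{n-m_1}n\ge0.99(1-\vartheta),\qquad\mathbb ER(\mathbf Z_{u_2})\ge0.99\,\vartheta\,\frac{n_0-n-m_2}{n_0}\ge0.98\,\vartheta.$$
Their average is at least $0.49$. ∎

### B.2 Proof of Theorem 5.2

Choose $a>g_1$ and $b>g_2$ with $a^2+b^2<1$, close enough to $g_1,g_2$ that $\mu=\Lambda(\sqrt{1+2ab})$ satisfies $\mu/a>\lambda$. Let $\nu=\sqrt{1-\mu^2}$, so that $\mu\nu=ab$.

The polynomial $z^2-z+a^2b^2$ has roots $\nu^2,\mu^2$ and is negative at $a^2$. Hence $\nu<a<\mu$. Choose $\tau\in(0,1)$ with $\nu^\tau\mu^{1-\tau}=a$. Then $\mu^\tau\nu^{1-\tau}=b$. For $k=\lfloor\tau L\rfloor$ and large $L$,
$$(\mu/\nu)^k\ge(\nu/\mu)(\mu/a)^L\ge\sqrt{m_1}.\tag{10}$$

Take orthonormal vectors $e_+$, $e_-$ and $e_v$ for $v\in V_1$. Give class 2 the feature $e_-$, and give $v\in V_1$ the feature $(e_++e_v)/\sqrt2$. Writing $x[\cdot]$ for coordinates in this basis, let
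$$W_0x=\frac12\Big(x[+],\ \ x[-]+\frac{x[+]-\sum_{v\in\mathbf Z_{m_1}}x[v]}{\sqrt{m_1}}\Big).$$
Then $\|W_0\|_F\le1$. Up to fixed positive factors, $H_0$ is $(1,0)$ on $\mathbf Z_{m_1}$, $(1,m_1^{-1/2})$ on $\mathbf Z_{u_1}$, and $(0,1)$ on $V_2$.

Next apply $k$ layers $\operatorname{diag}(\nu,\mu)$, one layer $z\mapsto\frac12(z_1-z_2,z_2)$, and $L-1-k$ layers $\operatorname{diag}(\mu,\nu)$. Read out $\frac12(z_1-z_2)$.

By (10), the ReLU of the middle layer sets the first coordinate to zero on $\mathbf Z_{u_1}$, so all these nodes get a negative output. The output is at least $c_2a^L$ on $\mathbf Z_{m_1}$ and at most $-c_2b^L$ on $V_2$, with $c_2>0$ independent of $L$. Both margins are met for large $L$. ∎

### B.3 Proof of Corollary 5.3

As $L\to\infty$, the two values of $t$ in Theorem 4.4 tend to $g_1+g_2$ and $\sqrt{1+2g_1g_2}$. Both limits are below $\sqrt2$, where $\Lambda$ is continuous. This gives the upper bounds.

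For the lower bounds, assume $g_1\le g_2$ by symmetry. Apply Theorems 5.1(a) and 5.2 with $m_1=m_2=\lfloor\lambda^{2L}\rfloor\le u_1,u_2$, and let $\lambda$ increase to its upper limit.

The inequality between the limits is strict because $\sqrt{1+2g_1g_2}>\max(1,g_1+g_2)$ and $\Lambda$ is strictly decreasing on $[1,\sqrt2]$. ∎
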